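# Optimality of the Quadratic Programming Reformulation in Rehearsal Learning: An Elementary Proof by Doubling

Claude

*Autonomous unpublished manuscript*

## Abstract

The long-term *avoiding undesired future* (AUF) problem asks for actions that make an averaged outcome as likely as possible to land in a desired region. Du, Qin, Wang and Zhou (NeurIPS 2025) showed that a quadratic program (QP) solves this problem exactly for linear systems with symmetric log-concave noise. Their proof invokes two preservation theorems for log-concavity and Anderson's inequality, all of which rest on Brunn–Minkowski theory. We prove the theorem at full strength without any of these results. The core is an integral comparison obtained in two steps: (i) it holds up to a factor $2^n$, by the arithmetic–geometric mean inequality, and (ii) whenever it holds up to a factor $c$, it holds up to a factor $\sqrt c$. The only facts about integration that we use are Tonelli's theorem and linear changes of variables.

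## 1 Introduction

A forecast of a bad outcome is most useful when it comes with a way to prevent that outcome. Zhou [2] calls this task *avoiding undesired future* (AUF), and *rehearsal learning* approaches it through a structural model of how the variables influence one another [3].

As an example, consider the operator of a reservoir. Each week the operator sees the weather ($\mathbf X$), sets the releases ($\mathbf Z$), and then records the downstream flows ($\mathbf Y$). The seasonal average $\bar{\mathbf Y}$ should lie in a safe region $\mathcal S$. A natural rule is to aim the mean of $\bar{\mathbf Y}$ at the center of $\mathcal S$, which is a least-squares problem. The main theorem of Du et al. [1, Thm. 3.4] says that, under suitable assumptions, this rule exactly maximizes $\mathbb P(\bar{\mathbf Y}\in\mathcal S)$.

The difficulty is to show that shifting the noise away from the center cannot increase this probability. In [1], the aggregated noise is first shown to be log-concave, by an induction that uses closure under linear maps [9] and under convolution [8]. Anderson's inequality [7] is then applied. One can shorten this to a single use of the Prékopa–Leindler inequality [8, 10], but that only moves the work into the proof of that inequality.

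In this paper we do that work directly, by a shorter argument. We write the two probabilities to be compared as $\int g$ and $\int h$ over the space of all noise terms. Symmetry and convexity give a pointwise inequality between $g$ and $h$. This inequality survives when each function is replaced by a product of two of its translates, an operation that, on average, squares both integrals. A crude comparison of the integrals therefore improves itself to the sharp one.

The contributions are as follows:

1. We give a complete proof of [1, Thm. 3.4] that uses no lemma of [1] and no inequality of Brunn–Minkowski type. The log-concavity of the aggregated noise is never needed.
2. We prove the underlying comparison in all dimensions at once, with no transport map, level sets, symmetrization, approximation or induction on the dimension.
3. As a by-product, we obtain the midpoint Prékopa–Leindler inequality in a few more lines.

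## 2 Preliminaries

We work in the linear structural rehearsal model of [1]. The variables $\mathbf V_i=(\mathbf X_i,\mathbf Z_i,\mathbf Y_i)$ of round $i$ obey

$$\mathbf V_i=\mathbf A\mathbf V_i+\mathbf B\mathbf V_{i-1}+\boldsymbol\varepsilon_i. \tag{1}$$

The directed edges within a round have a topological order, so $\mathbf A$ is strictly lower triangular when the variables are listed in order of generation. Mutual influence is represented by dependence between coordinates of $\boldsymbol\varepsilon_i$. An *alteration* $Rh(\mathbf z_i^\xi)$ replaces the equations of the altered variables by the assignment of the value $\mathbf z_i^\xi$. It leaves the other equations and the noise unchanged.

A density $f$ is *symmetric* if $f(-a)=f(a)$. It is *log-concave* if $f(\lambda a+(1-\lambda)b)\ge f(a)^\lambda f(b)^{1-\lambda}$ for $0<\lambda<1$. We use only the following immediate consequence of the two definitions:

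$$f(a)f(b)=f(a)f(-b)\le f\Big(\frac{a-b}{2}\Big)^2 . \tag{2}$$

All integrals are Lebesgue integrals over the whole space.

## 3 The proposed approach

Sec. 3.1 fixes the decision problem. Sec. 3.2 states the comparison lemma and the optimality theorem, and Sec. 3.3 compares the argument with earlier ones. Complete proofs are in Appx. B.

### 3.1 Formulation

In round $t$ the decision-maker knows the history $D_t$, which ends with $\mathbf v_{t-1}$ and $\mathbf x_t$. Fix an integer $T\ge0$. Let $\tilde{\mathbf z}$ stack the alterations of rounds $t,\dots,t+T$, and let $\tilde{\mathbf e}$ stack $\boldsymbol\varepsilon_t,\dots,\boldsymbol\varepsilon_{t+T}$. The quantity to be maximized is

$$\mathbb P_{\rm AUF}(\tilde{\mathbf z})=\mathbb P\big(\bar{\mathbf Y}\in\mathcal S\mid D_t,Rh(\tilde{\mathbf z})\big),\qquad \bar{\mathbf Y}=\frac1{T+1}\sum_{i=t}^{t+T}\mathbf Y_i .$$

As in [1, Prop. 3.1 and Appx. C.3], the vectors $\boldsymbol\varepsilon_i$ are i.i.d., and the noise of the variables not yet generated is independent of $D_t$. Appx. A explains why this convention is part of the statement.

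### 3.2 Optimality of the QP reformulation

We begin with the linear expression for $\bar{\mathbf Y}$ found in [1]. We prove it again, since we need only its form and not the explicit matrices.

**Proposition 3.1.** *There are constant matrices $\mathbf M,\mathbf N,\mathbf H,\mathbf F$ such that, under $Rh(\tilde{\mathbf z})$,*

$$\bar{\mathbf Y}=\mathbf M\mathbf x_t+\mathbf N\mathbf v_{t-1}+\mathbf H\tilde{\mathbf z}+\mathbf F\tilde{\mathbf e}, \tag{3}$$

*and $\mathbf F\tilde{\mathbf e}$ is independent of $D_t$.*

Thus alterations only translate the law of $\bar{\mathbf Y}$. The next lemma compares the translates.

**Lemma 3.2.** *Let $g,h:\mathbb R^n\to[0,\infty)$ be integrable, with*

$$g(a)\,g(b)\le h\Big(\frac{a-b}{2}\Big)^2\qquad\text{for all }a,b\in\mathbb R^n. \tag{4}$$

*Then $\int g\le\int h$.*

The statement is a known special case of the Prékopa–Leindler inequality. Our contribution is its direct proof in Appx. B.2.

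With $\mathbf s$ the center of $\mathcal S$, the QP of [1] is

$$\min_{\tilde{\mathbf z}}\ \|\mathbf M\mathbf x_t+\mathbf N\mathbf v_{t-1}+\mathbf H\tilde{\mathbf z}-\mathbf s\|_2^2 . \tag{5}$$

**Assumption 3.3** ([1, Ass. 3.3])**.**

1. **(Linear system)** Eq. (1) holds, and $\boldsymbol\varepsilon_i$ has a symmetric log-concave density $f_{\boldsymbol\varepsilon}$.
2. **(Unique targets)** The coordinates of $\mathbb E[\bar{\mathbf Y}\mid D_t,Rh(\tilde{\mathbf z})]$ have linearly independent gradients with respect to $\tilde{\mathbf z}$.
3. **(Symmetric $\mathcal S$)** The region $\mathcal S$ is convex and centrally symmetric about $\mathbf s$.

**Theorem 3.4** ([1, Thm. 3.4])**.** *Suppose that the alterations are unconstrained and Ass. 3.3 holds. For all finite $t$ and $T$, every solution $\tilde{\mathbf z}^\star$ of Eq. (5) satisfies*

$$\mathbb P_{\rm AUF}(\tilde{\mathbf z}^\star)\ \ge\ \mathbb P_{\rm AUF}(\tilde{\mathbf z})\qquad\text{for every }\tilde{\mathbf z}.$$

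**Remark.** The dimensions and the horizon are arbitrary. The density need not be smooth or positive, and $\mathcal S$ need not be closed or bounded. No rank condition on $\mathbf F$ is used.

### 3.3 Analysis of the argument

A fair comparison of proofs must include the proofs of the inequalities they cite. Tab. 1 lists what each route requires after Eq. (3). The middle two rows are the most economical routes we can assemble from the literature, with the classical proofs described in [11].

*Table 1: Ingredients of a complete proof of Thm. 3.4.*

| Route | Results invoked | Work needed to prove them |
|---|---|---|
| Du et al. [1] | Closure of log-concavity under linear maps and convolution; Anderson's inequality | Prékopa's theorem on marginals, in addition to the next row |
| Anderson's argument in the noise space | Brunn–Minkowski inequality | Decomposition into level sets; the case of boxes; induction over unions of boxes; approximation |
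| Functional argument in the noise space | Prékopa–Leindler inequality | The case $n=1$, by a monotone transport map or by level sets and the sumset inequality on the line; induction on $n$ |
| This paper | Lemma 3.2 | Two pointwise inequalities, each integrated once |

The saving does not come from settling for a weaker inequality. Lemma 3.2 gives back the general midpoint inequality, with no symmetry or convexity assumed.

**Corollary 3.5** (Prékopa–Leindler, midpoint form)**.** *Let $p,q,r:\mathbb R^n\to[0,\infty)$ be integrable, with $p(a)q(b)\le r(\frac{a+b}2)^2$ for all $a,b$. Then $\int p\int q\le(\int r)^2$.*

This corollary is not used in the proof of Thm. 3.4.

## 4 Related work

Three lines of work bear on this paper.

**Rehearsal learning.** Qin et al. [3] introduced the structural rehearsal model, and Du et al. [4] added costs and non-stationarity. Both aim to keep the AUF probability above a threshold. Exact maximization was obtained for one round with Gaussian noise in [5], and for long horizons with symmetric log-concave noise in [1]. A later non-parametric method [6] optimizes a smoothed objective. The model, Eq. (3), the QP, the statement of Thm. 3.4 and the observation that the QP has zero residual are all due to [1].

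**Anderson and Prékopa–Leindler inequalities.** Anderson [7] derived his inequality from the Brunn–Minkowski inequality. Averaging a shifted set with its reflection, as we do when verifying Eq. (4), is his idea, and deducing the log-concave case from the Prékopa–Leindler inequality is standard. Short classical proofs of the latter, and of Prékopa's theorem, can be found in [11–13]. More recent proofs use Gaussian interpolation [14], or a transport of heights combined with the Brunn–Minkowski inequality [15].

**Doubling arguments.** Passing to the variables $a+m$ and $a-m$ in a product of two copies of a function is a known device. It appears in Lieb's work on Gaussian maximizers [16], and in Ball's convolution inequality for Brascamp–Lieb constants [17, 18], where the best constant is applied to products of translates. The closest arguments we know are those of Nakamura and Tsuji [19] and of Milman, Nakamura and Tsuji [20], who iterate self-convolution to reduce inverse and forward-reverse Brascamp–Lieb inequalities to Gaussian functions. For indicators, products of translates are intersections of translates, a familiar tool for difference sets [21]. Removing a constant by taking roots is the principle of the tensor power trick [22]. Our argument borrows from these ideas. It keeps the dimension fixed and ends with $c\le\sqrt c$, so it needs neither an extremizer nor a central limit theorem. We are not aware of an earlier proof of Lemma 3.2 or of Anderson's inequality along these lines.

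## 5 Conclusion

The optimality of the QP reformulation follows from linear algebra and one pointwise inequality that is stable under doubling. This gives a self-contained proof of the main theorem of [1] under its original hypotheses. The variance and estimation results of [1] are separate computations that do not use the inequalities discussed here, and we have not revisited them.

## A Discussion of the noise convention

The proof in [1] uses the unconditional law of $\mathbf F\tilde{\mathbf e}$ inside probabilities conditioned on $D_t$. Sec. 3.1 makes explicit the independence that this step presupposes. The theorem fails if that independence is dropped.

**A counterexample.** Let $T=0$, $X=\varepsilon^x$, $Y=Z+\varepsilon^y$ and $\mathcal S=[-1,1]$, where $\varepsilon^x,\varepsilon^y$ are jointly Gaussian with mean zero, unit variances and correlation $\rho\in(0,1)$. The QP selects $z=0$. Given $X=x$ and $Rh(z)$, however, $Y\sim\mathcal N(z+\rho x,\,1-\rho^2)$, so the unique optimal alteration is $z=-\rho x$.

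## B Proofs

### B.1 Proof of Prop. 3.1

**Proposition 3.1** (restated)**.** *Under $Rh(\tilde{\mathbf z})$, we have $\bar{\mathbf Y}=\mathbf M\mathbf x_t+\mathbf N\mathbf v_{t-1}+\mathbf H\tilde{\mathbf z}+\mathbf F\tilde{\mathbf e}$ with constant matrices, and $\mathbf F\tilde{\mathbf e}$ is independent of $D_t$.*

*Proof.* For $t\le i\le t+T$, let $\mathbf u_i$ contain the prescribed values of round $i$, padded with zeros. These values are $\mathbf z_i^\xi$, together with $\mathbf x_t$ when $i=t$. Let $\mathbf P_i$ be the projection onto the remaining coordinates. The altered system is

$$(\mathbf I-\mathbf P_i\mathbf A)\mathbf V_i=\mathbf u_i+\mathbf P_i\mathbf B\mathbf V_{i-1}+\mathbf P_i\boldsymbol\varepsilon_i .$$

The matrix on the left is unit triangular, hence invertible. Solving round by round and averaging expresses $\bar{\mathbf Y}$ linearly in $\mathbf x_t$, $\mathbf v_{t-1}$, $\tilde{\mathbf z}$ and $(\mathbf P_i\boldsymbol\varepsilon_i)_{i=t}^{t+T}$. The last family involves only the noise of variables not yet generated, so it is independent of $D_t$. □

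### B.2 Proof of Lemma 3.2

**Lemma 3.2** (restated)**.** *If $g,h:\mathbb R^n\to[0,\infty)$ are integrable and $g(a)g(b)\le h(\frac{a-b}2)^2$ for all $a,b$, then $\int g\le\int h$.*

*Proof.* Fix $n$, and call a pair $(g,h)$ *admissible* if it satisfies the hypotheses.

*Step 1: some constant works.* By the hypothesis and the arithmetic–geometric mean inequality,

$$g(a)g(b)\le h\Big(\frac{a-b}2\Big)\sqrt{g(a)g(b)}\le h\Big(\frac{a-b}2\Big)\,\frac{g(a)+g(b)}2 .$$

Integrating over $a$ and $b$ gives $(\int g)^2\le2^n\int h\int g$, and so $\int g\le2^n\int h$. Hence there is a least $c\in[0,2^n]$ such that $\int g\le c\int h$ for all admissible pairs.

*Step 2: its square root also works.* Let $(g,h)$ be admissible. For $m\in\mathbb R^n$ and $\varphi\in\{g,h\}$, put $\varphi_m(a)=\varphi(a+m)\varphi(a-m)$. The substitution $(a,m)\mapsto(a+m,a-m)$ gives

$$\iint\varphi_m(a)\,da\,dm=2^{-n}\Big(\int\varphi\Big)^2 . \tag{6}$$

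In particular, $g_m$ and $h_m$ are integrable for almost every $m$. Pairing the four factors crosswise, we also have

$$
\begin{aligned}
g_m(a)\,g_m(b)&=\big[g(a+m)\,g(b-m)\big]\,\big[g(a-m)\,g(b+m)\big]\\
&\le h\Big(\frac{a-b}2+m\Big)^2\,h\Big(\frac{a-b}2-m\Big)^2=h_m\Big(\frac{a-b}2\Big)^2 .
\end{aligned}
$$

So for almost every $m$ the pair $(g_m,h_m)$ is admissible, and $\int g_m\le c\int h_m$. Integrating over $m$ and using Eq. (6) gives $(\int g)^2\le c\,(\int h)^2$.

Thus $\int g\le\sqrt c\int h$ for every admissible pair. By minimality $c\le\sqrt c$, so $c\le1$. □

### B.3 Proof of Thm. 3.4

**Theorem 3.4** (restated)**.** *With unconstrained alterations and under Ass. 3.3, every solution $\tilde{\mathbf z}^\star$ of Eq. (5) satisfies $\mathbb P_{\rm AUF}(\tilde{\mathbf z}^\star)\ge\mathbb P_{\rm AUF}(\tilde{\mathbf z})$ for every $\tilde{\mathbf z}$.*

*Proof.* By Eq. (3), the gradients in Ass. 3.3(2) are the rows of $\mathbf H$. Hence $\mathbf H$ is surjective, the minimum in Eq. (5) is zero, and $\mathbf M\mathbf x_t+\mathbf N\mathbf v_{t-1}+\mathbf H\tilde{\mathbf z}^\star=\mathbf s$.

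Put $\mathcal K=\mathcal S-\mathbf s$ and $\boldsymbol\delta=\mathbf H(\tilde{\mathbf z}-\tilde{\mathbf z}^\star)$. Let $f$ be the density of $\tilde{\mathbf e}$ on $\mathbb R^n$, where $n=(T+1)|\mathbf V|$. It is a product of copies of $f_{\boldsymbol\varepsilon}$, so it satisfies Eq. (2) factor by factor. Define

$$g(a)=f(a)\,\mathbf 1_{\mathcal K}(\mathbf Fa+\boldsymbol\delta),\qquad h(a)=f(a)\,\mathbf 1_{\mathcal K}(\mathbf Fa).$$

Each is $f$ times the indicator of a convex set, so both are Lebesgue integrable. By Prop. 3.1,

$$\int g=\mathbb P_{\rm AUF}(\tilde{\mathbf z}),\qquad\int h=\mathbb P_{\rm AUF}(\tilde{\mathbf z}^\star).$$

It remains to check Eq. (4), which is trivial unless $g(a)g(b)>0$. In that case $\mathbf Fa+\boldsymbol\delta$ and $\mathbf Fb+\boldsymbol\delta$ lie in $\mathcal K$. Since $\mathcal K=-\mathcal K$ is convex,

$$\mathbf F\,\frac{a-b}2=\frac{(\mathbf Fa+\boldsymbol\delta)-(\mathbf Fb+\boldsymbol\delta)}2\in\mathcal K .$$

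Therefore $g(a)g(b)=f(a)f(b)\le f(\frac{a-b}2)^2=h(\frac{a-b}2)^2$, and Lemma 3.2 gives $\int g\le\int h$. □

### B.4 Proof of Cor. 3.5

**Corollary 3.5** (restated)**.** *If $p,q,r:\mathbb R^n\to[0,\infty)$ are integrable and $p(a)q(b)\le r(\frac{a+b}2)^2$ for all $a,b$, then $\int p\int q\le(\int r)^2$.*

*Proof.* For fixed $m$, put $g(a)=p(m+a)q(m-a)$ and $h(a)=r(m+a)r(m-a)$. Then

$$g(a)g(b)=\big[p(m+a)q(m-b)\big]\big[p(m+b)q(m-a)\big]\le h\Big(\frac{a-b}2\Big)^2 .$$

As in Eq. (6), the integrals of $g$ and $h$ over $(a,m)$ are $2^{-n}\int p\int q$ and $2^{-n}(\int r)^2$. Both are finite, so Lemma 3.2 gives $\int g\le\int h$ for almost every $m$. Integrating over $m$ proves the claim. □
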